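# Matched Subspace Detection with Logarithmic Oversampling and Sparse or Heavy-Tailed Measurements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the test of whether a signal in $\mathbb R^n$ belongs to a known $d$-dimensional subspace, given $m$ random linear measurements. For Gaussian measurements, the projection residual is close to $(m-d)/n$ times the energy of the signal outside the subspace. We prove the same law for all sampling matrices with independent standardized entries, provided that $m-d\ge C\log m$ and the fourth moments are at most $cm/\log m$. The subspace and the signal are arbitrary, and the lower tail is exponential. In particular, $d+O(\log d)$ measurements with $O(\log d)$ nonzero entries per column give constant relative accuracy with probability $0.99$. This sparsity is of optimal order for independent sparse signs. With noise, the energy required for detection decreases like $(m-d)^{-1/2}$.

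*Index Terms* – Subspace detection, sparse sampling matrices, heavy tails, random matrix theory.

## 1. INTRODUCTION

Let $S\subset\mathbb R^n$ be a known subspace of dimension $d$. We wish to decide between $\mathcal H_0:v\in S$ and $\mathcal H_1:v\notin S$ from measurements $Av$, where $A$ is a random $m\times n$ matrix. The natural statistic is the squared distance from $Av$ to $AS$. For Gaussian $A$, the case studied by Azizyan and Singh [2], it is a multiple of a $\chi^2_{m-d}$ variable. Balzano, Recht and Nowak [3] analyzed it for missing data, under incoherence assumptions.

Our starting point is the main theorem of Zhang and Balzano [1], which bounds this statistic for matrices with independent sub-gaussian rows. Their detection guarantee asks for $m>2ed$, although their experiments show concentration at the Gaussian value as soon as $m>d$. For a sign matrix with $s$ nonzero entries per column on average, their probability bound is informative only when $s\gtrsim\sqrt m/\log m$. Their proof also treats the projection onto $AS$ as independent of the measured residual. Section 4 shows that independence of the rows alone does not give the Gaussian value.

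We assume independent entries, with no condition beyond the fourth moment. We prove the Gaussian law with oversampling $m-d$ and sparsity $s$ both logarithmic.

Two other lines of work come close. The first concerns sparse subspace embeddings. Tropp [5], Heidary [6] and Beretta et al. [7] obtain very low sparsity with $m$ proportional to $d$. Chenakkod, Dereziński, Dong and Rudelson [4] allow $m=(1+\theta)d$ for any fixed $\theta>0$, with $s=O(\log^4d)$. Embedding bounds control the residual through the least singular value, which loses a factor of order $m/(m-d)$ even for Gaussian matrices.

The second concerns inverse sample covariance matrices. Dereziński et al. [8] identify the factor $m-d$ in expectation, for $m\ge Cd$ and for sketches that are sub-gaussian or adapted to the subspace. The anisotropic local laws of Knowles and Yin [9] and of Ma and Misiakiewicz [10] require quadratic forms to concentrate as they do for dense matrices, and they stay away from the hard edge $m/d\to1$. The sparse local laws in [11, 12] correspond to coordinate subspaces. Epperly and Webber [13] report Gaussian behavior of sparse sketches in least squares experiments. To our knowledge, no earlier result determines the residual for an arbitrary subspace when $m=d+o(d)$ and $s$ is polylogarithmic.

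Our proof adds rows one at a time while moving a shift. This idea comes from the barrier method [14, 15], and it is a discrete analogue of the method of characteristics [16]. We also use the small-ball method [17]. The main difficulty is to keep the resolvent spread over the $n$ coordinates with only four moments. Lemma 6 does this by a monotonicity argument that uses only lower tails.

## 2. TEST STATISTIC

Let $1\le d<\min\{m,n\}$, and let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $S$. We observe $x=Av+\xi$, where $\xi$ is noise. As in [1, 3], we reject $\mathcal H_0$ when

$$T=\|(\mathbb I_m-\mathcal P_{AU})x\|^2=\|(\mathbb I_m-\mathcal P_{AU})(Av_\perp+\xi)\|^2$$

exceeds a threshold $\eta_\sigma$. Here $v_\perp$ is the component of $v$ orthogonal to $S$, and $\mathcal P_{AU}$ is the orthogonal projection onto the range of $AU$. We make no assumption on the rank of $AU$. For $v\notin S$, define the normalized noiseless residual

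$$R=\frac{n}{m-d}\cdot\frac{\|(\mathbb I_m-\mathcal P_{AU})Av_\perp\|^2}{\|v_\perp\|^2}.$$

## 3. MAIN RESULTS

**Condition 1.** $A=B/\sqrt n$, where the entries of $B$ are independent, $\mathbb EB_{ij}=0$, $\mathbb EB_{ij}^2=1$ and $\mathbb EB_{ij}^4\le\kappa$.

**Condition 2.** The entries of $\xi$ are independent of each other and of $A$. They have mean zero, variance $\sigma^2$ and sub-gaussian norm $\|\xi_i\|_{\Psi_2}\le K_1$.

The entries of $B$ need not be symmetric or identically distributed, and $\kappa\ge1$ may grow with $m$. The main example is the *sparse sign matrix with parameter $s$*. Its entries equal $\pm\sqrt{m/s}$ with probability $s/(2m)$ each and are zero otherwise, so $\kappa=m/s$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Put

$$k=m-d,\qquad \nu=\min\Big\{k,\frac m\kappa\Big\},\qquad \omega=\frac1k+\frac{\kappa\log(e\kappa)}m .$$

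Note that $1/\nu\le\omega$. Our standing assumption is

$$\nu\ge C_0\log m, \tag{1}$$

where $C_0$ is a sufficiently large absolute constant, chosen last. It makes $\nu$ large and lets us absorb fixed powers of $m$ into $e^{-c\nu}$.

### 3.1. Noiseless Data

**Theorem 1.** *Assume Condition 1 and (1). For every $S$, every $v\notin S$ and every $0<\varepsilon\le1$,*

$$\mathbb P(R\le1-\varepsilon)\le Ce^{-c\varepsilon^2/\omega},\qquad \mathbb P(R\ge1+\varepsilon)\le C\Delta(\varepsilon),$$

*where one may take*

- *(a) $\Delta(\varepsilon)=\omega/\varepsilon^2$ in general;*
- *(b) $\Delta(\varepsilon)=e^{-c\varepsilon^2/(K^4\omega)}$ if all $\|B_{ij}\|_{\Psi_2}\le K$;*
- *(c) $\Delta(\varepsilon)=e^{-c\varepsilon^2/\omega}+me^{-c(\varepsilon\nu)^{1/3}}$ if all $B_{ij}^2\le\kappa$.*

The lower tail, which governs missed detections, is therefore exponential under a fourth moment assumption alone. Taking $\kappa=m/s$ gives the following.

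**Corollary 1.** *Let $B$ be a sparse sign matrix and $0<\varepsilon\le1$. If $m-d\ge C(\log m+\varepsilon^{-2})$ and $s\ge C\varepsilon^{-2}\log m$, then with probability at least $0.99$,*

$$(1-\varepsilon)\frac{m-d}n\|v_\perp\|^2\le\|(\mathbb I_m-\mathcal P_{AU})Av_\perp\|^2\le(1+\varepsilon)\frac{m-d}n\|v_\perp\|^2 .$$

*If $m-d\ge C\varepsilon^{-2}\log m$ and $s\ge C\varepsilon^{-2}\log^2m$, the left inequality holds with probability at least $1-1/m$.*

Theorem 1 rests on two lemmas, which need some notation. Let $p=d+1$ and $W=[U,\ v_\perp/\|v_\perp\|]$, and let $w_1,\dots,w_n\in\mathbb R^p$ be the rows of $W$. With $b_j$ the $j$th row of $B$, set

$$z_j=W^Tb_j,\qquad \Sigma_j=\sum_{i\le j}z_iz_i^T,\qquad \mu(M)=\max_{a\le n}w_a^TMw_a .$$

If $e_p$ is the last coordinate vector, then

$$kR=\min\{\theta^T\Sigma_m\theta:\langle\theta,e_p\rangle=1\}. \tag{2}$$

For $Q\succ0$ and $y\ne0$ we have

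$$\min\{\theta^TQ\theta:\langle\theta,y\rangle=1\}=1/(y^TQ^{-1}y). \tag{3}$$

Put $h=m/k$, $\gamma=10^{-7}$ and $\lambda_*=\gamma\nu/h$. Given $\ell\in[k/4,2k]$, start from $\lambda_0=\ell$ and define

$$G_j=(\Sigma_j+\lambda_j\mathbb I)^{-1},\qquad h_j=1+\operatorname{tr}G_j,\qquad \lambda_{j+1}=\lambda_j-1/h_j .$$

Since $\|G_j\|<h_j$, induction shows that every $G_j$ is positive definite. Let $\tau$ be the first $j$ for which

$$j=m,\quad\text{or}\quad\lambda_j\le0,\quad\text{or}\quad\|G_j\|>1/\lambda_* .$$

Finally, set $F_j=\lambda_jh_j+j-p$.

**Lemma 1.** *Assume Condition 1 and (1), and let $0<\delta\le1/4$. Outside an event of probability $Ce^{-c\delta^2/\omega}$, for all $j\le\tau$,*

$$\frac h4\le h_j\le10h,\qquad \mu(G_j)\le\frac{256}k,\qquad |F_j-\ell|\le\delta\ell,\qquad \ell\, e_p^TG_je_p\le1+\delta .$$

*Outside an event of probability $C\Delta(\delta)$, also $\ell\, e_p^TG_je_p\ge1-\delta$ for all $j\le\tau$.*

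**Lemma 2.** *Assume Condition 1 and (1). With probability at least $1-Ce^{-c/\omega}$, we have $\Sigma_j\succeq\lambda_*\mathbb I$ whenever $d+k/2\le j\le m$.*

*Proof of Theorem 1.* We may assume $\varepsilon^2\ge100\omega$, since otherwise the bounds hold by enlarging $C$. Put $\delta=\varepsilon/10$, so that $\delta k\ge1$. Take $\ell=(1\pm3\delta)k$, and work on the events of Lemma 2 and of the first part of Lemma 1.

We first show that $\lambda_\tau>0$ implies $\tau=m$. If $\tau<d+k/2$, then

$$\lambda_\tau h_\tau=F_\tau+p-\tau\ge0.63k-0.5k,$$

so $\lambda_\tau\ge k/(100h)\ge\lambda_*$. If $\tau\ge d+k/2$, Lemma 2 applies. In both cases $\|G_\tau\|\le1/\lambda_*$, so the only possible reason for stopping is $\tau=m$.

Let $\ell=(1-3\delta)k$. If $\tau=m$, then $\lambda_mh_m\le(1+\delta)\ell-(k-1)<0$. Hence $\lambda_\tau\le0$ in every case, and $\Sigma_m\succeq G_\tau^{-1}$. By (2) and (3),

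$$kR\ge\ell/(1+\delta)\ge(1-4\delta)k .$$

Let $\ell=(1+3\delta)k$. Then $\lambda_\tau h_\tau\ge(1-\delta)\ell-(k-1)>0$. Hence $\tau=m$ and $\Sigma_m\preceq G_m^{-1}$. On the event of the second part of Lemma 1,

$$kR\le\ell/(1-\delta)\le(1+5\delta)k .$$

Adding the failure probabilities proves both bounds. ∎

### 3.2. Noisy Data

The guarantee in [1] requires $m>2ed$ and $\|v_\perp\|^2$ of order $n\sigma^2$, however large $m$ is. Theorem 1 relaxes both requirements.

**Theorem 2.** *Assume Conditions 1 and 2 and (1). There are absolute constants $C_1,C_2$ such that the following holds. Let $1\le t\le k$ and $\eta_\sigma=k\sigma^2+C_1K_1^2\sqrt{kt}$. For $v\in S$,*

$$\mathbb P(T>\eta_\sigma)\le2e^{-t}+Ce^{-c/\omega}.$$

*For every $v$ satisfying*

$$\|v_\perp\|^2\ge C_2\,nK_1^2\sqrt{\frac t{m-d}},$$

*we have $\mathbb P(T\le\eta_\sigma)\le4e^{-t}+Ce^{-c/\omega}$.*

*Proof.* By Lemma 2, $P=\mathbb I_m-\mathcal P_{AU}$ has rank $k$ outside an event of probability $Ce^{-c/\omega}$. If $v\in S$, we apply that lemma with any unit vector of $S^\perp$ as the last column of $W$.

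Condition on such an $A$. The Hanson–Wright inequality [18] for a projection of rank $k$ reads

$$\mathbb P\big(|\xi^TP\xi-k\sigma^2|>u\big)\le2\exp\big(-c\min\{u^2/(K_1^4k),\,u/K_1^2\}\big).$$

With $u=C_1K_1^2\sqrt{kt}$ the right side is at most $2e^{-t}$. This proves the first claim.

For the second, let $y=PAv_\perp$. Theorem 1 gives $\|y\|^2\ge k\|v_\perp\|^2/(2n)$ outside an event of probability $Ce^{-c/\omega}$. Given $A$, Hoeffding's inequality gives $|\langle\xi,y\rangle|\le CK_1\sqrt t\,\|y\|$ with probability at least $1-2e^{-t}$. On these events,

$$T=\|y\|^2+2\langle\xi,y\rangle+\xi^TP\xi\ge\frac{k\|v_\perp\|^2}{4n}-CK_1^2t+k\sigma^2-C_1K_1^2\sqrt{kt}.$$

Since $t\le\sqrt{kt}$, this exceeds $\eta_\sigma$ when $C_2$ is large. ∎

## 4. EXAMPLES AND SHARPNESS

**Logarithmic sparsity is necessary.** Let $S$ consist of the vectors supported on the first $d+1$ coordinates whose entries sum to zero. Let $v$ be the indicator vector of these coordinates. Then $(d+1)e_a\in v+S$ for each $a\le d+1$. Thus $R=0$ whenever one of the first $d+1$ columns of $B$ vanishes.

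For sparse signs with $s\le m/2$, each column vanishes with probability $(1-s/m)^m\ge e^{-2s}$. If $s\le\frac14\log d$, it follows that $\mathbb P(R=0)\ge1-e^{-\sqrt d}$. So for fixed $\varepsilon$ and $m$ polynomial in $d$, the sparsity in the first part of Corollary 1 has the optimal order.

**Both terms of $\omega$ are needed.** For Gaussian entries, $kR\sim\chi_k^2$, so $\mathbb P(R\le1/2)\ge2^{-k}$. In the preceding example, $\mathbb P(R=0)\ge e^{-2m/\kappa}$. Hence, for $\kappa\ge3$ and $\varepsilon=1/2$, the lower-tail exponent in Theorem 1 is optimal up to a constant and the factor $\log(e\kappa)$.

**Independent sub-gaussian rows are not enough.** Let $m=6d$ and $b_i=r_ig_i$, with $g_i$ standard Gaussian vectors. Independently, let $r_i^2=\beta$ with probability $9/10$ and $r_i^2=10-9\beta$ otherwise, where $0<\beta<1$. The rows are centered, isotropic and uniformly sub-gaussian, and $AU$ has full rank almost surely.

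With probability at least $1-e^{-cd}$, at most $d$ rows have the larger weight. Almost surely on this event, some vector in $v+S$, not depending on $\beta$, is orthogonal to all of those rows. Hence $R\to0$ on this event as $\beta\to0$. The lower bounds in Theorem 1 and Corollary 1 of [1] therefore need a hypothesis beyond the row condition stated there.

## 5. CONCLUSION

For independent entries, the projection residual takes its Gaussian value with logarithmic oversampling and with fourth moments as large as $cm/\log m$. This covers heavy-tailed matrices and sparse sign matrices down to the optimal order of sparsity, with no incoherence assumption. We have not treated $m-d=o(\log m)$, and we do not know whether the factor $\log(e\kappa)$ in $\omega$ can be removed.

## Proof of Main Results

We use the textbook forms of Bernstein's inequality, Gaussian concentration, symmetrization, contraction and the bounded differences inequality [19, 20], together with the following.

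**Lemma 3** (Freedman [21]). *Let $\mathcal M_j$ be a martingale starting at $0$ whose increments are at most $r$. Suppose that the sum of their conditional variances is at most $V$ almost surely. Then for $t>0$,*

$$\mathbb P(\max_j\mathcal M_j\ge t)\le\exp\big(-t^2/(2V+2rt/3)\big).$$

In the next two lemmas, $b$ is a vector of any dimension with independent entries of mean $0$, variance $1$ and fourth moment at most $\kappa$. For $M\succeq0$, write

$$\langle M\rangle=\|M\|+\kappa\max_aM_{aa}.$$

For symmetric $M,N$, direct expansion gives

$$\operatorname{Cov}(b^TMb,b^TNb)=2\operatorname{tr}MN+\sum_a(\mathbb Eb_a^4-3)M_{aa}N_{aa}. \tag{4}$$

In particular, for $N\succeq0$,

$$\operatorname{Var}(b^TNb)\le2\langle N\rangle\operatorname{tr}N. \tag{5}$$

**Lemma 4.** *For every nonzero $M\succeq0$ and every fixed vector $f$,*

$$\mathbb P\big((b+f)^TM(b+f)\le\tfrac18\operatorname{tr}M\big)\le2\exp(-c\operatorname{tr}M/\langle M\rangle).$$

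*Proof.* Let $u=\operatorname{tr}M$ and $Q=(b+f)^TM(b+f)$. We may assume $u\ge10\langle M\rangle$, since otherwise the bound is trivial for small $c$. With $b_a'$ an independent copy of $b_a$,

$$|\mathbb Ee^{itb_a}|^2=\mathbb E\cos t(b_a-b_a')\le1-t^2+\kappa t^4/3 .$$

Hence $|\mathbb Ee^{itb_a}|\le e^{-t^2/3}$ when $\kappa t^2\le1$.

Put $\beta=c_1/\langle M\rangle$ and $L=(\kappa\beta)^{-1/2}$, where $c_1\le1/10$ is a small absolute constant. Let $g\sim N(0,M)$ be independent of $b$, and define

$$\psi(t)=\min\{|t|,(L-|t|)_+\},\qquad V=\Big(\sum_a\psi(g_a)^2\Big)^{1/2}.$$

Integrating first over $g$, and then first over $b$, we get

$$\mathbb Ee^{-\beta Q/2}=\mathbb Ee^{i\sqrt\beta\langle g,b+f\rangle}\le\mathbb Ee^{-\beta V^2/3}.$$

We have $L^2\ge M_{aa}/c_1$ for all $a$, and $\psi(t)=|t|$ for $|t|\le L/2$. So $\mathbb EV^2\ge0.9u$ when $c_1$ is small.

The variable $V$ is a $\|M\|^{1/2}$-Lipschitz function of a standard Gaussian vector. Thus $\operatorname{Var}V\le\|M\|$, which gives $(\mathbb EV)^2\ge0.8u$. Gaussian concentration then gives $\mathbb P(V^2\le u/2)\le e^{-u/(60\|M\|)}$. It follows that $\mathbb Ee^{-\beta Q/2}\le2e^{-\beta u/6}$. By Markov's inequality, $\mathbb P(Q\le u/8)\le2e^{-\beta u/10}$. ∎

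**Lemma 5.** *Let $M\succeq0$ and $h_M=1+\operatorname{tr}M$. Suppose that $\langle M\rangle\le\eta h_M$ with $0<\eta\le1$. Then*

$$\mathbb P(1+b^TMb<h_M/8)\le2e^{-c/\eta}. \tag{6}$$

*Moreover, let $D=\max\{1+b^TMb,\ h_M/8\}$. For all $\alpha\ge0$ and $N\succeq0$,*

$$\Big|\mathbb E\frac{\alpha+b^TNb}D-\frac{\alpha+\operatorname{tr}N}{h_M}\Big|\le C\eta\,\frac{\alpha+\operatorname{tr}N}{h_M}. \tag{7}$$

*Proof.* The event in (6) is empty if $h_M\le8$. Otherwise $\operatorname{tr}M\ge7h_M/8$, and Lemma 4 applies.

For (7), rename $M/h_M$ as $M$, keeping the numbers $h_M$ and $D$ unchanged. Now $\operatorname{tr}M\le1$ and $\langle M\rangle\le\eta$. Let $q=b^TMb-\operatorname{tr}M\ge-1$ and $\varphi(q)=\min\{q^2,|q|\}$. Then

$$\frac{h_M}D=\frac1{\max\{1+q,1/8\}}=1-q+O(\varphi(q)).$$

Since $\mathbb Eq=0$ and $\mathbb Eq^2\le2\eta$, this settles the term containing $\alpha$. By linearity it remains to treat $N=yy^T$ with $\|y\|=1$. Put $X=\langle b,y\rangle$. By (4), $|\mathbb EX^2q|\le2\eta$. It therefore suffices to prove $\mathbb EX^2\varphi(q)\le C\eta$.

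Let $\zeta_a=M_{aa}b_a^2\mathbf 1\{M_{aa}b_a^2>1\}$, and let $\chi_a$ be $M_{aa}b_a^2-\zeta_a$ minus its mean. Then $q=q_0+q_1+q_2$, where

$$q_0=\sum_{a\ne i}M_{ai}b_ab_i,\qquad q_1=\sum_a\chi_a,\qquad q_2=\sum_a(\zeta_a-\mathbb E\zeta_a).$$

Since $\varphi$ is $2$-Lipschitz, $\varphi(q)\le2q_0^2+2q_1^2+2|q_2|$.

For $q_2$, we have $\sum_a\mathbb E\zeta_a\le\kappa\sum_aM_{aa}^2\le\eta$ and $\mathbb EX^2\zeta_a\le\mathbb E\zeta_a+\kappa M_{aa}y_a^2$. Hence $\mathbb EX^2|q_2|\le3\eta$.

For $q_1$, we have $|\chi_a|\le1$, $\sum_a\mathbb E\chi_a^2\le\eta$ and $\mathbb Eb_a^2\chi_a^2\le\mathbb Eb_a^2|\chi_a|\le2\eta$. By independence and Cauchy–Schwarz,

$$\mathbb EX^2q_1^2\le\sum_ay_a^2\,\mathbb Eb_a^2\chi_a^2+\sum_a\mathbb E\chi_a^2+2\Big(\sum_a|y_a\,\mathbb Eb_a\chi_a|\Big)^2\le5\eta .$$

For $q_0$, write

$$Xq_0=\sum_{a,i,l\text{ distinct}}y_lM_{ai}b_ab_ib_l+2\sum_{a\ne i}y_aM_{ai}(b_a^2-1)b_i+2\sum_{a\ne i}y_aM_{ai}b_i .$$

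Within each of the first two sums, terms with different index sets are orthogonal. The second moments of the three parts are therefore at most

$$6\|M\|_F^2\le6\eta,\qquad 8\kappa\max_a(M^2)_{aa}\le8\eta^2,\qquad 4\|M-\operatorname{diag}M\|^2\le4\eta^2 .$$

So $\mathbb EX^2q_0^2\le C\eta$. ∎

For a $p\times p$ matrix $M\succeq0$, put $[M]=\|M\|+\kappa\mu(M)$. We have $z_j^TMz_j=b_j^TWMW^Tb_j$, $\operatorname{tr}WMW^T=\operatorname{tr}M$ and $\langle WMW^T\rangle=[M]$. Thus (5)–(7) hold for $z_j$, with $[\cdot]$ in place of $\langle\cdot\rangle$.

**Lemma 6.** *With probability at least $1-e^{-c\nu}$, the following holds for all $1\le j\le m$ and all $\lambda\in\{1/h,2/h,\dots,2m/h\}$. If $G=(\Sigma_j+\lambda\mathbb I)^{-1}$ satisfies*

$$1+\operatorname{tr}G\ge\frac h8,\qquad [G]\le\frac{3h}{\gamma\nu},\qquad \lambda+j-\operatorname{tr}(\Sigma_jG)\ge\frac k8, \tag{8}$$

*then $\mu(G)\le128/k$.*

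*Proof.* Fix $j$ and $\lambda$. Let $Z$ be the matrix with rows $z_1,\dots,z_j$, and set

$$\Pi=\mathbb I_j-ZGZ^T=\lambda(ZZ^T+\lambda\mathbb I_j)^{-1}.$$

We exclude one bad event for each row and one for each relevant column.

*Rows.* For $i\le j$, let $G^{(i)}=(\Sigma_j-z_iz_i^T+\lambda\mathbb I)^{-1}$. Then $G^{(i)}\succeq G$, and

$$\Pi_{ii}=1/(1+z_i^TG^{(i)}z_i).$$

Call row $i$ bad if both of the following hold:

- there is an $M$ with $0\preceq M\preceq G^{(i)}$ that satisfies the first two inequalities of (8);
- $1+z_i^TG^{(i)}z_i<h/64$.

Condition on the other rows. They determine whether such an $M$ exists. If one exists, fix it without reference to $z_i$, and apply (6) to it with $\eta=24/(\gamma\nu)$. This shows that row $i$ is bad with probability at most $2e^{-c\nu}$.

*Columns.* Consider an index $a$ with $\|w_a\|^2>1/m$. There are at most $pm\le m^2$ of these. Let $P_a$ be the projection onto $w_a^\perp$, and let $y$ consist of the first $j$ entries of column $a$ of $B$. Then $Zw_a/\|w_a\|^2=y+f$, where $f$ and $ZP_a$ depend only on the other columns. Define

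$$\Pi^{(a)}=\lambda(ZP_aZ^T+\lambda\mathbb I_j)^{-1}\succeq\Pi .$$

By (3) and the formula for the minimum in ridge regression,

$$\frac1{w_a^TGw_a}\ge\min_{\theta\perp w_a}\big\{\|y+f+Z\theta\|^2+\lambda\|\theta\|^2\big\}=(y+f)^T\Pi^{(a)}(y+f). \tag{9}$$

Call column $a$ bad if both of the following hold:

- there is an $M$ with $0\preceq M\preceq\Pi^{(a)}$, $\operatorname{tr}M\ge k/16$ and $\langle M\rangle\le65k/\nu$;
- the right side of (9) is less than $k/128$.

Condition on the other columns and fix $M$ as before. By Lemma 4, column $a$ is bad with probability at most $2e^{-c\nu}$.

*Conclusion.* Over all $j$ and $\lambda$ there are at most $4m^4$ bad events. By (1), none occurs with probability at least $1-e^{-c\nu}$. Suppose this is so and that (8) holds.

Taking $M=G$ in the definition of a bad row shows that $\Pi_{ii}\le64/h$ for every $i$. Therefore

$$\langle\Pi\rangle\le1+64\kappa k/m\le65k/\nu .$$

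If $\lambda\ge k/16$, then $\mu(G)\le1/\lambda\le16/k$ and we are done. Otherwise $\operatorname{tr}\Pi=j-\operatorname{tr}(\Sigma_jG)\ge k/16$. Taking $M=\Pi$ in the definition of a bad column, (9) gives $w_a^TGw_a\le128/k$ whenever $\|w_a\|^2>1/m$. For the remaining indices, $w_a^TGw_a\le1/(m\lambda)\le h/m=1/k$. ∎

*Proof of Lemma 1.* We may assume that $\delta^2/\omega$ exceeds a large absolute constant. We follow three processes, each starting at $1$:

$$X_j^{(1)}=h_j/h_0,\qquad X_j^{(2)}=F_j/\ell,\qquad X_j^{(3)}=\ell\,e_p^TG_je_p .$$

Let $\tau'$ be the minimum of $\tau$ and the first time that one of the conditions

$$|X_j^{(1)}-1|\le\tfrac12,\qquad|X_j^{(2)}-1|\le\tfrac12,\qquad X_j^{(3)}\le2,\qquad\mu(G_j)\le256/k \tag{10}$$

fails. All four hold at $j=0$. Since $h_0=1+p/\ell\in[h/2,5h]$, the first condition implies $h/4\le h_j\le10h$.

*Step 1: summable scales.* For $j<\tau'$, put

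$$\rho_j=\frac1h\min\Big\{\frac1{\lambda_j},\frac1{\lambda_*}\Big\},\qquad\eta_j=\rho_j+\frac\kappa m .$$

Then $\|G_j\|\le h\rho_j$, $[G_j]\le Ch\eta_j$ and $\eta_j\le C/\nu$.

Before time $\tau'$, the quantity $h\lambda_j$ is positive and decreases by at least $1/10$ per step. Hence $\rho_j\le C/(\nu+\tau'-1-j)$. On every sample path, therefore,

$$\sum_{j<\tau'}\rho_j^2\le\frac C\nu,\qquad\sum_{j<\tau'}\rho_j\eta_j\le C\Big(\frac1\nu+\frac\kappa m\log\frac{em}\nu\Big)\le C\omega . \tag{11}$$

When $\nu=k$, the last inequality uses $\log(em/k)\le\log(e\kappa)+m/(\kappa k)$.

*Step 2: the increments.* Fix $j<\tau'$. Write $G=G_j$, $z=z_{j+1}$ and $H=(\Sigma_j+\lambda_{j+1}\mathbb I)^{-1}$. The matrices $\Sigma_j,G,H$ commute, and

$$H-G=GH/h_j,\qquad G\preceq H\preceq(1+8\rho_j)G\preceq2G,\qquad G_{j+1}=H-\frac{Hzz^TH}{1+z^THz}. \tag{12}$$

These formulas give the increments of $X^{(1)}$ and $X^{(3)}$.

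For $X^{(2)}$, note that $F_j=\lambda_j+j-\operatorname{tr}(\Sigma_jG_j)$. Lowering the shift to $\lambda_{j+1}$ changes this by $-(1+\operatorname{tr}\Sigma_jGH)/h_j$. Adding the new row then changes it by

$$1-\frac{\lambda_{j+1}z^TH^2z}{1+z^THz}=\frac{1+z^TH\Sigma_jHz}{1+z^THz}.$$

Thus each increment has the form $\pm(Y_j-Y_j^0)$, where

$$Y_j=\frac{\alpha+z^TNz}{1+z^THz}$$

and the data are as follows.

| process | sign | $\alpha$ | $N$ | $h_jY_j^0$ |
|---|---|---|---|---|
| $X^{(1)}$ | $-$ | $0$ | $H^2/h_0$ | $\operatorname{tr}(GH)/h_0$ |
| $X^{(2)}$ | $+$ | $1/\ell$ | $H\Sigma_jH/\ell$ | $(1+\operatorname{tr}\Sigma_jGH)/\ell$ |
| $X^{(3)}$ | $-$ | $0$ | $\ell He_pe_p^TH$ | $\ell\,e_p^TGHe_p$ |

We claim that in all three cases

$$Y_j^0=(1+O(\rho_j))\frac{\alpha+\operatorname{tr}N}{1+\operatorname{tr}H},\qquad N\preceq CH,\qquad\alpha+\operatorname{tr}N\le Ch\rho_j, \tag{13}$$

and that $0\le Y_j\le C/\nu$ in the first two cases. The first relation in (13) follows from (12). We check the other assertions case by case.

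For $X^{(1)}$, they follow from $N\preceq4\rho_jH$ and $\operatorname{tr}H\le20h$.

For $X^{(3)}$, we have $N\preceq(\ell\,e_p^THe_p)H\preceq4H$. Since $N$ has rank one, $\operatorname{tr}N\le4\|H\|\le8h\rho_j$.

For $X^{(2)}$, we have $\|\Sigma_jH\|\le2$ because $\lambda_j>0$. So $N\preceq2H/\ell$ and $Y_j\le2/\ell\le8/\nu$. Each of the at most $j$ nonzero eigenvalues $t$ of $\Sigma_j$ satisfies $\lambda_jt/(t+\lambda_j)^2\le1-t/(t+\lambda_j)$. Summing gives $\lambda_j\operatorname{tr}\Sigma_jG^2\le j-\operatorname{tr}\Sigma_jG$. Also $\operatorname{tr}\Sigma_jG^2\le\operatorname{tr}G$. Hence

$$\alpha+\operatorname{tr}N\le\frac4\ell(1+\operatorname{tr}\Sigma_jG^2)\le\frac4\ell\min\Big\{\frac{F_j}{\lambda_j},h_j\Big\}\le C\min\Big\{\frac1{\lambda_j},\frac hk\Big\}\le Ch\rho_j .$$

This proves the claim.

*Step 3: martingale estimates.* Let $\bar Y_j\le Y_j$ be obtained by replacing the denominator of $Y_j$ with

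$$\max\{1+z^THz,\ (1+\operatorname{tr}H)/8\}\ge h/32 .$$

Write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on the first $j$ rows. By (5), (13), and Lemma 5 with $M=H$ and $\eta=C\eta_j$,

$$\mathbb P_j(\bar Y_j\ne Y_j)\le2e^{-c\nu},\qquad\mathbb E_j\bar Y_j\le C\rho_j,\qquad|\mathbb E_j\bar Y_j-Y_j^0|+\mathbb E_j\bar Y_j^2\le C\rho_j\eta_j .$$

For each process, define the martingale

$$\mathcal M_j=\sum_{i<\min\{j,\tau'\}}(\bar Y_i-\mathbb E_i\bar Y_i).$$

By (11), its conditional variances sum to at most $C\omega$. Outside an event of probability $2me^{-c\nu}$, we have $\bar Y_i=Y_i$ for all $i<\tau'$. Then, with the sign from the table,

$$|X_j-(1\pm\mathcal M_j)|\le C\omega\le\delta/2\qquad(j\le\tau'). \tag{14}$$

For the first two processes, the increments of $\mathcal M$ are at most $C/\nu\le C\omega$ in absolute value. For the third, the increments of $-\mathcal M$ are at most $\mathbb E_j\bar Y_j\le C\omega$, because $\bar Y_j\ge0$. Lemma 3 now shows that, outside an event of probability $Ce^{-c\delta^2/\omega}$,

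$$|X_j^{(1)}-1|\le\delta,\qquad|X_j^{(2)}-1|\le\delta,\qquad X_j^{(3)}\le1+\delta\qquad(j\le\tau'). \tag{15}$$

*Step 4: $\tau'=\tau$.* Assume (15) and the event of Lemma 6. The first three conditions of (10) hold at $j=\tau'$. It remains to check the fourth, and we may assume $j\ge1$.

By (12), $G_j\preceq2G_{j-1}$. Hence

$$[G_j]\le\frac{2h}{\gamma\nu}+\frac{512\kappa}k\le\frac{3h}{\gamma\nu}.$$

Also $-4/h<\lambda_j\le2m/h$. Let $\lambda$ be the smallest grid point of Lemma 6 with $\lambda\ge\lambda_j$, and let $G=(\Sigma_j+\lambda\mathbb I)^{-1}$. Since $\lambda-\lambda_j\le5/h$,

$$G\preceq G_j\preceq(1+5\|G_j\|/h)G\preceq2G .$$

Thus $1+\operatorname{tr}G\ge h_j/2\ge h/8$ and $[G]\le[G_j]$. Moreover,

$$\lambda+j-\operatorname{tr}(\Sigma_jG)\ge F_j\ge\ell/2\ge k/8 .$$

So (8) holds, and $\mu(G_j)\le2\mu(G)\le256/k$. No condition of (10) fails at time $\tau'$, and therefore $\tau'=\tau$. This proves the first part of the lemma.

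*Step 5: the lower bound on $X^{(3)}$.* By (14) and Step 4, it suffices to show that $\mathbb P(\max_j\mathcal M_j\ge\delta/2)\le C\Delta(\delta)$ for the third martingale. In case (a), this is the $L^2$ maximal inequality.

For the other cases, recall that $N$ has rank one. Write $32WNW^T/h=uu^T$, where $u$ depends only on the first $j$ rows. By (13),

$$\bar Y_j\le\langle b_{j+1},u\rangle^2,\qquad\|u\|^2\le C\rho_j,\qquad\kappa\|u\|_\infty^2\le C/\nu .$$

In case (b), $K\ge1$, and $\bar Y_j$ has conditional sub-exponential norm at most $CK^2\rho_j$. For $0\le\beta\le c\nu/K^2$, it follows that

$$\mathbb E_je^{\beta(\bar Y_j-\mathbb E_j\bar Y_j)}\le e^{C\beta^2K^4\rho_j^2}.$$

Take $\beta=c\delta\nu/K^4$ and apply the maximal inequality to the associated exponential supermartingale. By (11), the probability is at most $e^{-c\delta^2\nu/K^4}$, and $\nu\ge1/\omega$.

In case (c), put $t=(\delta\nu)^{1/3}\ge1$ and $r=t^2/\nu$. Bernstein's inequality for $\langle b_{j+1},u\rangle$ gives $\mathbb P_j(\bar Y_j>r)\le2e^{-ct}$. Outside an event of probability $2me^{-ct}$, the martingale $\mathcal M$ is therefore bounded above by the martingale formed from $\min\{\bar Y_j,r\}$, since truncation lowers the conditional means. By Lemma 3, the latter reaches $\delta/2$ with probability at most $\exp(-c\min\{\delta^2/\omega,\delta/r\})$. Since $\delta/r=t$, this completes the proof. ∎

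*Proof of Lemma 2.* Apply the first part of Lemma 1 with $\ell=k/4$ and $\delta=1/4$. For $j<\tau$ we have $\lambda_j>0$, so $j-p<F_j\le5k/16$. Since $k$ is large, this gives

$$\tau\le m_1:=d+\lfloor k/3\rfloor<m .$$

Thus either $\lambda_\tau\le0$, or $1/\lambda_\tau\ge\|G_\tau\|>1/\lambda_*$. In both cases $\lambda_\tau\le\lambda_*$, so $G:=(\Sigma_{m_1}+\lambda_*\mathbb I)^{-1}\preceq G_\tau$. Consequently, with probability at least $1-Ce^{-c/\omega}$,

$$\operatorname{tr}G\le10h,\qquad\mu(G)\le256/k .$$

This event depends only on the first $m_1$ rows. Condition on these rows, and assume that it holds.

Let $\mathcal E$ be the set of unit vectors $\theta$ with $\theta^T\Sigma_{m_1}\theta\le\lambda_*$. We may assume that it is nonempty. For $\theta\in\mathcal E$ we have $\theta^TG^{-1}\theta\le2\lambda_*$, and so

$$\langle y,\theta\rangle^2\le2\lambda_*\,y^TGy\qquad\text{for all }y. \tag{16}$$

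Taking $y=w_a$ gives $\kappa\|W\theta\|_\infty^2\le512\gamma\nu\kappa/m\le1$. By (5), $\mathbb E\langle z_i,\theta\rangle^4\le5$ for $i>m_1$. Let $\psi(t)=\min\{|t|,1\}$. The Paley–Zygmund inequality gives

$$\mathbb E\psi(\langle z_i,\theta\rangle)\ge\tfrac12\,\mathbb P(\langle z_i,\theta\rangle^2\ge\tfrac14)\ge\tfrac1{20}.$$

Use the next $r=\lfloor\nu/8\rfloor\ge\nu/9$ rows, and set

$$\Phi=\sup_{\theta\in\mathcal E}\sum_{i=m_1+1}^{m_1+r}\big(\mathbb E\psi(\langle z_i,\theta\rangle)-\psi(\langle z_i,\theta\rangle)\big).$$

With independent random signs $\epsilon_i$, symmetrization, contraction and (16) give

$$\mathbb E\Phi\le2\,\mathbb E\sup_{\theta\in\mathcal E}\Big\langle\sum_i\epsilon_iz_i,\theta\Big\rangle\le2\sqrt{2\lambda_*r\operatorname{tr}G}\le2\sqrt{180\gamma}\;r\le\frac r{80}.$$

Changing one row changes $\Phi$ by at most $1$. By the bounded differences inequality, $\Phi\le r/40$ with probability at least $1-e^{-c\nu}$. On this event, every $\theta\in\mathcal E$ satisfies $\sum_i|\langle z_i,\theta\rangle|\ge r/40$. By Cauchy–Schwarz,

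$$\sum_{i=m_1+1}^{m_1+r}\langle z_i,\theta\rangle^2\ge\frac r{1600}\ge\gamma\nu\ge\lambda_* .$$

Unit vectors outside $\mathcal E$ already satisfy $\theta^T\Sigma_{m_1}\theta>\lambda_*$. Hence $\Sigma_{m_1+r}\succeq\lambda_*\mathbb I$. Since $m_1+r\le d+k/2$, the lemma follows. ∎
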